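# A Short Proof that Causal Effects Generalize from Randomized Trials with a Partially Observed Separating Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The results of a Randomized Controlled Trial (RCT) are often needed for a population whose data record different covariates. The main theorem of Li et al. (2025) states that shadow variables then identify the Target population Average Treatment Effect (TATE), even if part of the separating set appears in only one dataset. Their proof has four cases and passes through two odds ratio functions, an integral equation, and an imported uniqueness theorem. We give a two-step proof that uses only elementary properties of conditional expectation. Its core is one weighting identity, which condenses an argument of d'Haultfœuille (2010). The theorem is false if its printed hypotheses are taken literally. We therefore prove its full conclusion under the hypotheses that the original proof uses, and show by counterexample that none of the differences can be dropped.

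## 1. Introduction

Carrying a treatment effect from an RCT to a target population requires adjustment for the covariates that both modify the effect and differ between the populations. If both datasets record such a *separating set*, one averages the conditional effect from the trial over the target covariates (Cole & Stuart, 2010; Dahabreh et al., 2019).

Li et al. (2025) study the case where one dataset lacks part of this set. They use *shadow variables*, which are shared covariates that carry information on the missing ones but, given all other covariates, none on dataset membership. Their Theorem 3.3 asserts that the TATE is then identified under a completeness condition.

Their proof reconstructs the missing distribution. It defines an odds ratio at a reference value, normalizes it, derives a Fredholm equation for the result, and quotes Miao et al. (2024) for uniqueness. When the trial is the incomplete dataset, it also rebuilds the trial's joint law of covariates, treatment and potential outcomes.

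We avoid these constructions with two observations. First, two laws that fit the same data differ by a reweighting of the complete dataset, and completeness forces the weight to vanish. Second, the conditional effect is the same in both populations, so it can always be read from the dataset that has all the covariates.

This paper makes three contributions:

- We prove the theorem in both of its settings, with no lemmas, densities or external results. Identification of the selection scores follows at once (Section 3).
- We extend the argument to the case where the trial lacks covariates and the target data have no usable outcomes (Section 4).
- We show that each difference between our hypotheses and the printed ones is needed (Section 5).

## 2. Preliminaries

### 2.1. Problem Formulation

Let $T\in\{0,1\}$ be the treatment, $Y$ the outcome, and $Y(0),Y(1)$ the potential outcomes, which are integrable. Write $D=Y(1)-Y(0)$. Trial units have $R=1$ and target units have $R=0$. The law $\mathbb P$ pools the two populations in their sampling proportions.

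The covariates are $\mathbf X=(\mathbf X^{\mathrm m},\mathbf X^{\mathrm c})$. The indicator $S$ equals $1$ in the dataset that records $\mathbf X^{\mathrm m}$. The shared covariates split as $\mathbf X^{\mathrm c}=(\mathbf C,\mathbf Z)$, where $\mathbf Z$ holds the shadow variables. We write

$$\mathbf V=(\mathbf X^{\mathrm m},\mathbf C),\qquad \pi=\mathbb P(S=1\mid\mathbf X),\qquad \delta=\mathbb E[D\mid\mathbf X].$$

We always observe $S$, and we observe $(\mathbf X,T,Y)$ when $S=1$. There are two settings:

- **(Setting 1.)** $S=R$, and units with $S=0$ reveal $\mathbf X^{\mathrm c}$.
- **(Setting 2.)** $S=1-R$, and units with $S=0$ reveal $(\mathbf X^{\mathrm c},T,Y)$.

**Definition 2.1. (TATE.)** $\tau=\mathbb E[D\mid R=0]$.

**Definition 2.2. (Identification.)** A model is a class of laws of $(\mathbf X,R,T,Y(0),Y(1))$. A quantity is identified if it takes the same value under any two laws in the model that give the observed data the same distribution.

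Relations between random variables are understood almost surely.

### 2.2. TATE Identifiability Conditions

The following assumptions hold throughout the model.

**Assumption 2.3. (Validity of the trial.)** $Y=Y(T)$, $\;T\perp\!\!\!\perp (Y(0),Y(1))\mid\mathbf X,R=1$, and $0<\mathbb P(T=1\mid\mathbf X,R=1)<1$.

**Assumption 2.4. (Overlap.)** $0<\pi<1$.

**Assumption 2.5. (Separation.)** $D\perp\!\!\!\perp R\mid\mathbf X$.

**Assumption 2.6. (Shadow variables.)** $\mathbf Z\perp\!\!\!\perp S\mid\mathbf V$. Equivalently, $\pi$ is a function of $\mathbf V$.

**Assumption 2.7. (Completeness.)** For a fixed $p\in\{1,2\}$:

1. If $h=h(\mathbf V)$ satisfies $\mathbb E[|h|^p\mid S=1]<\infty$ and $\mathbb E[h\mid\mathbf X^{\mathrm c},S=1]=0$, then $h=0$ on $\{S=1\}$.
2. $\mathbb E[\pi^{-p}\mid\mathbf C,S=1]<\infty$.

For $p=1$, part (2) is automatic because $\mathbb E[S/\pi]=1$.

**Assumption 2.8. (Usable target outcomes in Setting 2.)** In Setting 2, $\mathbb E[Y(t)\mid\mathbf X,R=0]$ is identified for $t=0,1$.

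Assumption 2.8 holds, for example, if treatment in the target population is unconfounded given $\mathbf X$ and both arms have positive conditional probability.

These conditions ask for nothing beyond what the proof of Li et al. (2025) uses. We drop their requirement that $\mathbf Z$ and $\mathbf X^{\mathrm m}$ be conditionally dependent. We make four other points explicit.

- **Randomization.** Their Assumption 2.3 mentions only the potential outcomes. Their Figure 1, Step 2.2 and Section 4.2 take $T$ to be randomized independently of the covariates too, which gives the independence in our Assumption 2.3.
- **Separation.** Their Assumption 3.1 says that $\mathbf X$ contains a separating set. Their Step 2 and Appendix B take this to mean that $\mathbf X$ itself separates.
- **Completeness.** Their footnote conditions on every argument of $h$, and so is vacuous. Their Appendix E relies on the condition of Miao et al. (2024), which is Assumption 2.7(1) with $p=2$. They apply it to a normalized odds ratio, which must therefore be square-integrable. That ratio is $\pi^{-1}-1$ times a positive function of $\mathbf C$, so its square-integrability implies Assumption 2.7(2).
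- **Target outcomes.** Their Step 2.2 takes $\mathbb P(Y(t)\mid\mathbf X,R=0)$ to be available from the observational data. Assumption 2.8 asks this only of the means.

## 3. Direct TATE Identification

The following is Theorem 3.3 of Li et al. (2025), with the hypotheses stated above.

**Theorem 3.1. *(Identification of the TATE.)*** *Under Assumptions 2.3–2.8, in either setting,*

$$\tau=\int\big(\mathbb E[Y(1)\mid\mathbf X=\mathbf x]-\mathbb E[Y(0)\mid\mathbf X=\mathbf x]\big)\,dF(\mathbf x\mid R=0),\tag{1}$$

*where $F(\cdot\mid R=0)$ is the target distribution of $\mathbf X$. Both this distribution and the integrand $\delta$ are identified, and hence so is $\tau$.*

*Proof.* Let $\mathbb P$ and $\mathbb P'$ be laws in the model with the same observed distribution. Primes mark quantities computed under $\mathbb P'$.

**Step 1.** The law of $(\mathbf X,S)$ is identified.

For bounded $g=g(\mathbf X)$, conditioning on $\mathbf X$ gives $\mathbb E[g]=\mathbb E[Sg/\pi]$. Likewise $\mathbb E'[g]=\mathbb E'[Sg/\pi']$, and this equals $\mathbb E[Sg/\pi']$ because $\mathbf X$ is observed when $S=1$. Hence

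$$\mathbb E[g]-\mathbb E'[g]=\mathbb E[Shg],\qquad h=\frac1\pi-\frac1{\pi'}.\tag{2}$$

Here $\mathbb E[S|h|]\le2$, and $h$ is a function of $\mathbf V$ by Assumption 2.6.

The left side of Equation (2) vanishes whenever $g$ is a function of $\mathbf X^{\mathrm c}$, which is always observed. Thus $\mathbb E[h\mid\mathbf X^{\mathrm c},S=1]=0$, and completeness gives $h=0$ on $\{S=1\}$. (If $p=2$, apply completeness to $h/k$, where $k=1+\mathbb E[h^2\mid\mathbf C,S=1]$ is finite by Assumption 2.7(2). Dividing by this function of $\mathbf C$ keeps the conditional mean zero and makes the second moment at most $1$.)

So the right side of Equation (2) vanishes for every $g$, and $\mathbf X$ has the same law under $\mathbb P$ and $\mathbb P'$. The parts of this law on $\{S=1\}$ agree, so the parts on $\{S=0\}$ agree too. Since $S$ determines $R$, this identifies $F(\cdot\mid R=0)$.

**Step 2.** Equation (1) holds and $\delta$ is identified.

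Assumption 2.5 gives $\mathbb E[D\mid\mathbf X,R]=\delta$. Averaging over $\{R=0\}$ gives Equation (1). Restricting to $\{S=1\}$ gives

$$\delta=\mathbb E[Y(1)\mid\mathbf X,S=1]-\mathbb E[Y(0)\mid\mathbf X,S=1].$$

In Setting 1, the two terms are the observed regressions $\mathbb E[Y\mid\mathbf X,T=t,R=1]$, by Assumption 2.3. In Setting 2, they are identified by Assumption 2.8. So $\delta=\delta'$ on $\{S=1\}$, and therefore almost surely, because $\pi>0$. $\square$

**Corollary 3.2.** *(Selection scores and outcome regressions.) Under Assumptions 2.3–2.8, $\mathbb P(S=1\mid\mathbf X)$ and $\mathbb P(R=1\mid\mathbf X)$ are identified. If also $Y(t)\perp\!\!\!\perp R\mid\mathbf X$ throughout the model, then $\mathbb E[Y(t)\mid\mathbf X]$ is identified.*

*Proof.* The scores are determined by the law of $(\mathbf X,S)$. For the last claim, repeat Step 2 with $Y(t)$ in place of $D$. $\square$

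**Comparison with earlier proofs.** The only earlier proof of this theorem that we know is that of Li et al. (2025). Step 1 replaces their Lemmas 3.4 and 3.5, the two appendices that prove them, and the theorem quoted from Miao et al. (2024). Step 2 conditions on $S=1$ rather than on $R=1$, which removes their reconstruction of the trial law. It also shows that, under Assumption 2.8, the TATE in Setting 2 needs no shadow variable, since $F(\cdot\mid R=0)$ is then observed.

The missing-data literature already offers a shorter route to the covariate law than theirs. One derives an identifying equation, either $\mathbb E[S/\pi\mid\mathbf X^{\mathrm c}]=1$ (d'Haultfœuille, 2010) or its odds form (Li et al., 2023, Equation (1)). One then shows that the solution is unique, and rebuilds the law from it. In Step 1, Equation (2) does the work of both the first and the last stage, by being read once in each direction. This further saving is small, and the underlying idea is d'Haultfœuille's.

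## 4. TATE Identification without Target Outcomes

Assumption 2.8 can fail when the observational data are confounded or contain no treated units. The latter occurs in the synthetic design of Li et al. (2025, Appendix K). The assumption can be dropped if the shadow variables do not modify the effect.

**Theorem 4.1.** *(Setting 2 without target outcomes.) In Setting 2, suppose that every law in the model satisfies Assumptions 2.3–2.7, that $T\perp\!\!\!\perp(\mathbf X,Y(0),Y(1))\mid R=1$, and that $\delta$ is a function of $\mathbf V$. If $p=2$, suppose also that $\delta$ is bounded. Then the conclusion of Theorem 3.1 holds, even if the target data omit $T$ and $Y$.*

The proof, in Appendix B, applies completeness a second time.

## 5. Counterexamples

### 5.1. Setup

In every example, $\mathbb P(R=1)=1/2$, $Y=Y(T)$, and $T$ is a fair coin independent of $(\mathbf X,R)$. Unless $T$ appears in the definition of the potential outcomes, it is independent of $(\mathbf X,R,Y(0),Y(1))$.

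In Examples 5.2–5.5, $\mathbf C$ is empty and $\mathbf X=(U,Z)$, with $U$ the missing covariate. These four examples satisfy all the printed hypotheses of Li et al. (2025, Theorem 3.3). Each example violates only the condition of Section 2.2 named in its title.

### 5.2. Counterexamples on Completeness

**Example 5.1. (Assumption 2.7(1).)** In Setting 1, let $Q$ be any trial law of $\mathbf X$ for which the condition fails. Thus some nonzero $h(\mathbf V)\in L^p(Q)$ has $\mathbb E_Q[h\mid\mathbf X^{\mathrm c}]=0$. Define two target laws by their densities with respect to $Q$:

$$w_\pm=\frac{1+|h|\pm h}{c},\qquad c=1+\mathbb E_Q|h|.$$

Set $Y(0)=0$ and $Y(1)=\operatorname{sign}h$. Since $1/\pi_\pm=1+w_\pm$, Assumptions 2.4, 2.6 and 2.7(2) hold. The two targets give $\mathbf X^{\mathrm c}$ the same law, but their TATEs differ by $2\,\mathbb E_Q|h|/c>0$. So no weaker condition on the trial covariates can replace Assumption 2.7(1).

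**Example 5.2. (Assumption 2.7(2), with $p=2$.)** In Setting 1, let $U\in\{0,1,2,\dots\}$. In both populations, $Z=U$ if $U\ge1$, and $\mathbb P(Z=z\mid U=0,R)=2^{-z}$ for $z\ge1$. For $\theta\in(0,1)$, give $U$ the following law.

| Population | $U=0$ | $U=u\ge1$ |
|---|---|---|
| Trial | $2/3$ | $4^{-u}$ |
| Target | $\theta$ | $(1-\theta)2^{-u}$ |

If $\mathbb E[h(U)\mid Z,S=1]=0$, then $\tfrac23\, 2^{-z}h(0)+4^{-z}h(z)=0$ for every $z\ge1$. Each term $4^{-z}h(z)^2$ of the second moment then equals $\tfrac49h(0)^2$. A square-integrable $h$ must therefore vanish, so Assumption 2.7(1) holds.

Set $Y(0)=0$ and $Y(1)=\mathbf 1\{U=0\}$. The target law of $Z$ is $2^{-z}$ for every $\theta$, so the observed distribution does not depend on $\theta$. Yet $\tau=\theta$.

### 5.3. Counterexamples on the Causal Assumptions

**Example 5.3. (Assumption 2.8.)** In Setting 2, let $U,Z\in\{-1,1\}$ with $\mathbb P(Z=U\mid U,R)=3/4$. Let $U$ have mean $0$ in the trial and mean $1/2$ in the target. The target's $2\times2$ probability table is nonsingular, so completeness holds.

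For $|\theta|\le1/3$, put $d=\theta(U-Z/2)$. Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ satisfy

$$\mathbb E[Y(1)\mid\mathbf X,T,R=1]=d,\qquad \mathbb E[Y(1)\mid\mathbf X,T,R=0]=2(1-T)\,d.$$

Then $\mathbb E[Y(1)\mid\mathbf X,R]=d$, and separation holds because $Y(1)$ is binary. In the trial, $\mathbb E[U\mid Z]=Z/2$, so treated outcomes are fair signs given $Z$. In the target, they are fair signs given $\mathbf X$. The observed distribution is therefore free of $\theta$, while $\tau=\theta(\tfrac12-\tfrac18)=3\theta/8$.

**Example 5.4. (Assumption 2.5.)** In Setting 1, let $Y(0)=0$ and let $Y(1)=D$ be a fair bit independent of $R$. The empty set is then separating. Let $U=Z\in\{0,1\}$ with $\mathbb P(U=1\mid D,R)=(1+D+R)/4$. Then

$$\mathbb E[D\mid U=1]=\tfrac58,\qquad \mathbb E[D\mid U=0]=\tfrac38,\qquad \mathbb P(U=1\mid R=0)=\tfrac38.$$

The right side of Equation (1) is $15/32$, whereas $\tau=1/2$.

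**Example 5.5. (Assumption 2.3.)** In Setting 1, let $U=Z\in\{-1,1\}$ have mean $0$ in the trial and mean $1/2$ in the target. Under one law, set $Y(0)=Y(1)=(2T-1)U$. Under another, set $Y(t)=(2t-1)U$. Both satisfy $T\perp\!\!\!\perp(Y(0),Y(1))\mid R=1$, and both give $Y=(2T-1)U$. Their TATEs are $0$ and $1$.

## 6. Conclusion

Identification of the TATE with a partially observed separating set follows from one weighting identity and the invariance of the conditional effect. The argument covers both settings and arbitrary covariate distributions, and it also identifies the selection scores.

There are two limitations. The theorem is proved under the hypotheses that the original proof uses, since its literal wording is false. Also, the simplification is substantial relative to the original proof but modest relative to the shortest shadow-variable arguments in the missing-data literature. We make no claim about the estimator of Li et al. (2025).

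## Impact Statement

This work is theoretical. Analysts who rely on the theorem should justify completeness and, in Setting 2, either Assumption 2.8 or the conditions of Theorem 4.1. Correlation between a shadow variable and the missing covariates does not suffice.

## References

Asiaee, A., Pal, S., and Huling, J. D. Omitted-variable sensitivity analysis for generalizing randomized trials. arXiv:2603.27788, 2026.

Cole, S. R. and Stuart, E. A. Generalizing evidence from randomized clinical trials to target populations: The ACTG 320 trial. *American Journal of Epidemiology*, 172(1):107–115, 2010.

Dahabreh, I. J., Robertson, S. E., Tchetgen Tchetgen, E. J., Stuart, E. A., and Hernán, M. A. Generalizing causal inferences from individuals in randomized trials to all trial-eligible individuals. *Biometrics*, 75(2):685–694, 2019.

d'Haultfœuille, X. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154(1):1–15, 2010.

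Horvitz, D. G. and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

Lee, D., Morikawa, K., and Kim, J. K. A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937, 2026.

Lehmann, E. L. and Scheffé, H. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā*, 10(4):305–340, 1950.

Li, B., Wang, Y., Wu, A., Ma, M., Xiong, R., and Kuang, K. Generalizing causal effects from randomized controlled trials to target populations across diverse environments. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267:36170–36191, 2025.

Li, W., Miao, W., and Tchetgen Tchetgen, E. Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B*, 85(3):913–935, 2023.

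Miao, W., Tchetgen Tchetgen, E., and Geng, Z. Identification and doubly robust estimation of data missing not at random with a shadow variable. arXiv:1509.02556, 2015.

Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J., and Geng, Z. Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *ACM/IMS Journal of Data Science*, 1(2), 2024.

Newey, W. K. and Powell, J. L. Instrumental variable estimation of nonparametric models. *Econometrica*, 71(5):1565–1578, 2003.

Su, Z., Rytgaard, H. C. W., Ravn, H., and Eriksson, F. Proximal indirect comparison. arXiv:2405.10773, 2024.

Zuo, S. and Yang, F. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.

## A. Related Work

Step 2 is the standard adjustment argument for generalizing trials (Cole & Stuart, 2010; Dahabreh et al., 2019). For effect modifiers that neither dataset records, Asiaee et al. (2026) give a sensitivity analysis, and Su et al. (2024) obtain identification from a pair of proxies. Su et al. also describe the collider effect behind Example 5.4, and require one proxy not to modify the effect, as we do in Theorem 4.1. The second use of completeness in that theorem is the nonparametric instrumental variable argument of Newey & Powell (2003).

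Step 1 rests on inverse probability weighting (Horvitz & Thompson, 1952). Its combination with a shadow variable and completeness is due to d'Haultfœuille (2010), the closest earlier work, who imposes completeness on the full population. Miao et al. (2024) impose it on the complete cases. Li et al. (2023) and Zuo & Yang (2026) work with the resulting integral equation for the odds. The comparison of two candidate laws appears in Miao et al. (2015) and Lee et al. (2026). The latter also impose a conditional second moment like Assumption 2.7(2) in an exponential tilting model. Example 5.2 uses the classical fact that completeness depends on the class of test functions (Lehmann & Scheffé, 1950).

## B. Proof of Theorem 4.1

*Proof.* Take $\mathbb P$ and $\mathbb P'$ with the same observed distribution. Step 1 of Theorem 3.1 uses only covariate data, so the two laws agree on $(\mathbf X,S)$. Equation (1) needs only Assumption 2.5. It remains to show that $\delta=\delta'$.

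The trial is $\{S=0\}$. Randomization and separation give

$$\mathbb E[Y\mid\mathbf X^{\mathrm c},T=1,S=0]-\mathbb E[Y\mid\mathbf X^{\mathrm c},T=0,S=0]=\mathbb E[D\mid\mathbf X^{\mathrm c},S=0]=\mathbb E[\delta\mid\mathbf X^{\mathrm c},S=0].$$

The left side is observed. Hence, for every bounded $g=g(\mathbf X^{\mathrm c})$,

$$0=\mathbb E[(1-S)(\delta-\delta')g]=\mathbb E[Sfg],\qquad f=\frac{1-\pi}{\pi}\,(\delta-\delta'),$$

where the second equality follows by conditioning on $\mathbf X$. Thus $\mathbb E[f\mid\mathbf X^{\mathrm c},S=1]=0$.

The function $f$ depends only on $\mathbf V$, and $\mathbb E[S|f|]=\mathbb E[(1-S)|\delta-\delta'|]<\infty$. If $p=2$, boundedness of $\delta-\delta'$ and Assumption 2.7(2) give $\mathbb E[f^2\mid\mathbf C,S=1]<\infty$. Completeness therefore applies as in Step 1 and yields $f=0$ on $\{S=1\}$. Since $0<\pi<1$, we conclude that $\delta=\delta'$ almost surely. $\square$
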